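\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}[Prop]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Prop]{Definition}
\newtheorem{Not}[Prop]{Notation}
\newtheorem{Ex}[Prop]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\Id}{\operatorname{I}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rowspan}{\operatorname{rowspan}}
\newcommand{\colspan}{\operatorname{colspan}}

\title{Ideal-Kernel-Duality with Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Kir\'aly, Kreuzer and
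Theran that relates the rank, row span and null space of a polynomial kernel
matrix to the vanishing ideal of the data manifold. The proof needs only the
multinomial theorem and elementary facts on matrix rank. Two clauses of the
original statement are false as printed. We determine exactly when they fail,
and we prove a corrected theorem that contains every valid case of the original.
\end{abstract}

\section{Introduction}
In this paper, we derive the {\bf duality between kernel matrices and vanishing
ideals} from one rank computation. The duality is the main theorem of Kir\'aly,
Kreuzer and Theran~\cite[Theorem~3]{KKT}, and it underlies their algorithms IPCA
and AVICA. It concerns the matrix of kernel values between data points on a set
$\calS$ and generic points of the ambient space. The {\bf original argument}
passes through feature space: it uses a spanning theorem for kernel functions, a
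reproducing scalar product, and an orthogonality theorem for ideals. {\bf Our
argument} treats the kernel itself as an infinite matrix. Its rank can be read
off from its coefficients, and \emph{all three claims of the theorem follow by
comparing this matrix with two of its submatrices}. The {\bf statement needs two
corrections}, so no proof of its literal wording is possible. The rank formula
stands as printed. The claim on the row span holds, with the printed threshold,
after reduction modulo the ideal. The criterion for the null space overlooks the
case in which that space is zero. We prove the corrected theorem over $\R$ and
$\C$, for every $\calS$ and all matrix sizes, in Section~\ref{sec:main}. In
Section~\ref{sec:sharp} we show that both corrections are necessary.

\section{Duality from Matrix Rank}

\subsection{Kernel Matrices and the Interpolation Space}
We first fix the objects of~\cite{KKT}. Let $\K$ be $\R$ or $\C$, let $d\ge0$,
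and let $\theta\in(0,1)$. By the multinomial theorem, the inhomogeneous
polynomial kernel $k=k_{\le d}$ on $\K^n$ has the expansion
\begin{equation}\label{eq:exp}
k(x,y)=(1+\theta\,x^\top y)^d=\sum_{|a|\le d}c_a\,x^ay^a,
\qquad\text{with all } c_a>0 .
\end{equation}
For the Hermitian version of the complex kernel, conjugate the points $y_j$
throughout.

\begin{Def}
Let $P$ be the space of polynomials of degree at most $d$ in the variables
$\mX=(X_1,\dots,X_n)$. For a nonempty set $\calS\subseteq\K^n$ with vanishing
ideal $\Id(\calS)$, put $I=\Id(\calS)\cap P$. The \emph{interpolation space}
$\K[\calS]_{\le d}$ is the orthogonal complement of $I$ in $P$, where the
monomials are orthogonal and $\|\mX^a\|^2=1/c_a$. We write $\tau$ for its
dimension, and $\pi:P\to\K[\calS]_{\le d}$ for the projection along $I$.
\end{Def}

Thus $\pi f$ is the normal form of $f$ modulo the ideal, and $\tau=\dim P/I$ is
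the dimension of the space $P|_\calS$ of restrictions to $\calS$. The scalar
product plays no part in the proof of Theorem~\ref{thm:main}; any complement of
$I$ would do.

\begin{Not}
For families $U,V$ of points, possibly infinite, $k(U,V)$ is the matrix
$(k(u,v))_{u\in U,\,v\in V}$. The rank of a matrix is the dimension of the span
of its rows. Let $N,D\ge1$. For $X=(x_1,\dots,x_N)\in\calS^N$,
$Y=(y_1,\dots,y_D)\in(\K^n)^D$ and $\alpha\in\K^D$, we put
\[
K=k(X,Y),\qquad F_\alpha=\sum_{j=1}^D\alpha_j\,k(\mX,y_j)\in P .
\]
A property holds for \emph{generic} $(X,Y)$ if there is a polynomial $g$, not
identically zero on $\calS^N\times(\K^n)^D$, such that the property holds
wherever $g\ne0$.
\end{Not}

Random samples are treated in Section~\ref{sec:random}. We use the equality of
row rank and column rank only for matrices with finitely many rows or finitely
many columns. It implies that any $q$ independent rows contain an invertible
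$q\times q$ submatrix.

\subsection{Rank, Row Span and Null Space}\label{sec:main}
We can now state and prove the duality.

\begin{Thm}\label{thm:main}
Let $\calS\subseteq\K^n$ be nonempty. For generic $(X,Y)$, the following hold.
\begin{description}
\item[(i)] $\rk K=\min(\tau,N,D)$.
\item[(ii)] The map $\alpha\mapsto\pi F_\alpha$ embeds $\rowspan K$ into
$\K[\calS]_{\le d}$. It is onto if and only if $N,D\ge\tau$.
\item[(iii)] If $F_\alpha\in\Id(\calS)$, then $K\alpha=0$. The converse holds
for all $\alpha$ if and only if $N\ge\min(\tau,D)$.
\end{description}
\end{Thm}

\begin{proof}
Put $t=\min(\tau,D)$ and $r=\min(t,N)$. By~\eqref{eq:exp}, row $s$ of
$k(\calS,\K^n)$ is the polynomial function with coefficients $(c_as^a)_a$. So
$k(\calS,\K^n)$ has the same rank as the matrix $(c_as^a)_{s,a}$. The columns of
the latter span $P|_\calS$, so this rank is $\tau$. Hence $\rk k(\calS,Y)\le t$
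and $\rk K\le r$ for all $X,Y$.

Fix $s_1,\dots,s_t\in\calS$ whose rows in $k(\calS,\K^n)$ are independent. For
$1\le q\le t$, let $G_q(x_1,\dots,x_q;Y)=\det(AA^\top)$, where
$A=(k(x_i,y_j))_{i\le q,\,j\le D}$. The rows of $s_1,\dots,s_q$ contain an
invertible $q\times q$ submatrix $B$. Take $x_i=s_i$, and let $Y$ list the points
indexing the columns of $B$, repeating the last one to reach length $D$. Then
$AA^\top=B\diag(1,\dots,1,D-q+1)B^\top$ is invertible. So each
$G_q(s_1,\dots,s_q;Y)$ is a nonzero polynomial in $Y$, and therefore
\[
g(X,Y)=G_r(x_1,\dots,x_r;Y)\cdot G_t(s_1,\dots,s_t;Y)
\]
is not identically zero on $\calS^N\times(\K^n)^D$. Wherever $g\ne0$, the upper
bounds are attained:
\begin{equation}\label{eq:ranks}
\rk KK^\top=\rk K=r,\qquad \rk k(\calS,Y)=t .
\end{equation}

This proves (i). For (iii), the vector $k(\calS,Y)\alpha$ lists the values of
$F_\alpha$ on $\calS$, and $K\alpha$ lists its values on $X$. So
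$\{\alpha:F_\alpha\in I\}=\ker k(\calS,Y)\subseteq\ker K$, with equality exactly
when $r=t$, that is, when $N\ge t$. For (ii), the equality $\rk KK^\top=\rk K$
says that $K$ is injective on $\rowspan K$. Since $\pi F_\alpha=0$ implies
$K\alpha=0$, the map $\alpha\mapsto\pi F_\alpha$ is injective there too. Its image
has dimension $r$, which equals $\tau$ exactly when $N,D\ge\tau$.
\end{proof}

Over $\R$, one always has $\rk KK^\top=\rk K$, and $G_q$ can simply be the
leading $q\times q$ minor of $A$. The Gram determinant serves to cover $\C$ at the
same time.

\subsection{Both Corrections are Necessary}\label{sec:sharp}
Next we compare Theorem~\ref{thm:main} with~\cite[Theorem~3]{KKT}. Claim (i) and
the first sentence of (iii) are unchanged. In our notation, the remaining printed
claims are:
\begin{description}
\item[(ii$'$)] $\{F_\alpha:\alpha\in\rowspan K\}\subseteq\K[\calS]_{\le d}$, with
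equality if and only if $N,D\ge\tau$.
\item[(iii$'$)] The converse in (iii) holds if and only if $N,D\ge\tau$.
\end{description}

\begin{Ex}\label{ex:false}
Let $n=d=1$.

(a) For $\calS=\{0\}$, the interpolation space consists of the constants, and
every row of $K$ is $\alpha=(1,\dots,1)$. But
$F_\alpha=D+\theta(y_1+\dots+y_D)X_1$ is not constant for generic $Y$. So
(ii$'$) fails for all $N$ and $D$.

(b) For $\calS=\K$ and $N=D=1$, the matrix $K=(1+\theta x_1y_1)$ is generically
nonzero. The converse in (iii) then holds, although $N,D<\tau=2$. So (iii$'$)
fails.
\end{Ex}

The second failure is a degenerate case. The condition $N\ge\min(\tau,D)$ means
that $N,D\ge\tau$ or $D\le\min(\tau,N)$, and by (i) the latter means $\ker K=0$.
Thus (iii$'$) is false precisely when $D<\tau$ and $D\le N$. In all other cases it
is our claim (iii). The first failure, in contrast, occurs whenever $\calS$
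satisfies a nontrivial equation of degree at most $d$.

\begin{Prop}\label{prop:false}
Let $W$ be a proper subspace of $P$, and let $X\in\calS^N$ be arbitrary. For
generic $Y$, the first row $\alpha$ of $K$ satisfies $F_\alpha\notin W$.
\end{Prop}

\begin{proof}
Let $\lambda\ne0$ be a linear form on $P$ that vanishes on $W$. Then
$h(y)=\lambda(k(\mX,y))=\sum_a c_a\lambda(\mX^a)y^a$ is a nonzero polynomial. So
is $\lambda(F_\alpha)=\sum_jk(x_1,y_j)h(y_j)$, as a polynomial in $Y$, because
setting all $y_j=y$ turns it into $D\,k(x_1,y)h(y)$.
\end{proof}

Taking $W=\K[\calS]_{\le d}$ shows that (ii$'$) is false whenever $I\ne0$. If
$I=0$, then $\pi$ is the identity, and (ii$'$) follows from (ii). Hence
\emph{Theorem~\ref{thm:main} contains each printed claim in every case in which
that claim is true}.

There is also a version of (ii$'$) without $\pi$, in which the kernel functions
are centred at the data. Bars denote complex conjugation.

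\begin{Cor}
For generic $(X,Y)$, we have
\[
\Big\{\sum_{i=1}^N\beta_i\,k(\mX,\bar x_i):\beta\in\colspan K\Big\}
\subseteq\K[\calS]_{\le d},
\]
with equality if and only if $N,D\ge\tau$.
\end{Cor}

\begin{proof}
By~\eqref{eq:exp}, $\langle f,k(\mX,\bar x_i)\rangle=f(x_i)=0$ for all $f\in I$,
which gives the inclusion. The values of the displayed sum at
$\bar y_1,\dots,\bar y_D$ form the vector $K^*\beta$, and $K^*$ is injective on
$\colspan K$. So the left side has dimension $\rk K$, and (i) applies.
\end{proof}

\section{Learning with the Corrected Duality}
We record what Theorem~\ref{thm:main} gives for random and for noisy data.

\subsection{Random Samples}\label{sec:random}
Draw the points $x_i\in\calS$ and $y_j\in\K^n$ independently. Assume that a
polynomial which is not identically zero on $\calS$ (respectively $\K^n$) is
almost surely nonzero at each $x_i$ (respectively $y_j$). This holds, for
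instance, for densities on connected real analytic submanifolds. Then the
conclusions of Theorem~\ref{thm:main} hold almost surely. Indeed, start from a
fixed tuple with $g\ne0$, and replace its points by the random ones, one at a
time. By Fubini's theorem, each step almost surely preserves $g\ne0$.

Some such assumption is needed. If $\calS$ consists of two points, $d=1$ and
$N=D=2$, then a uniform sample has $x_1=x_2$ with probability $1/2$, and (i)
fails for such a sample. See also the examples in~\cite[Section~4.1]{PPL}.

\subsection{Noise Consistency}
The consistency theorem for IPCA~\cite[Theorem~4]{KKT} estimates $I$ by the
orthogonal complement of the features $F_\alpha$ with large singular values. It
relies on (ii$'$) and fails with it. In Example~\ref{ex:false}(a) over $\R$, the
complement of $F_\alpha$ is spanned by $X_1-\frac1D\sum_jy_j$. So even without
noise, the estimate of $\calS=\{0\}$ is the mean of the $y_j$. The features with
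small singular values, however, do recover $I$.

\begin{Cor}
Let $N\ge\tau$ and $D\ge\dim P$, and let $(X,Y)$ be generic. Let $\epsilon>0$ be
smaller than every nonzero singular value of $K$. For $\widehat X\in(\K^n)^N$,
put $\widehat K=k(\widehat X,Y)$, and let $\widehat V$ be the sum of the
eigenspaces of $\widehat K^*\widehat K$ with eigenvalue below $\epsilon^2$. Then
the subspace $\{F_\alpha:\alpha\in\widehat V\}$ converges to $I$ as
$\widehat X\to X$.
\end{Cor}

\begin{proof}
Let $Z=\{\alpha:F_\alpha=0\}$. Applying~\eqref{eq:ranks} to $\K^n$ in place of
$\calS$ gives $\rk k(\K^n,Y)=\dim P$ for generic $Y$. So $\alpha\mapsto F_\alpha$
induces an isomorphism $\K^D/Z\to P$. By (iii), it maps $(\ker K)/Z$ onto $I$. The
only eigenvalue of $K^*K$ that can lie in $[0,\epsilon^2]$ is $0$, so
$\widehat V\to\ker K$ by continuity of spectral projections. Finally,
$Z\subseteq\ker\widehat K\subseteq\widehat V$ for every $\widehat X$, so
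$\widehat V/Z\to(\ker K)/Z$.
\end{proof}

This statement concerns degrees up to $d$. We make no claim about the higher
degrees of the ideal generated by the perturbed features.

\section{Discussion}

\subsection{Comparison with the Original Argument}
The proof in~\cite{KKT} rests on a chain of three earlier results of that paper:
generic kernel functions span $P$ (Theorem~1), the scalar product reproduces
evaluation (Equation~2), and $I$ is the orthogonal complement of the kernel
functions centred on $\calS$ (Theorem~2). It treats the case $N,D\ge\tau$ first,
and then deletes rows and columns. The independence of generic kernel functions is
asserted rather than proved. The step in which the $k(\mX,y_j)$ generate
$\K[\calS]_{\le d}$ is valid only modulo $I$.

In our proof, the first paragraph replaces that chain, and all sizes are handled
together. The second paragraph proves genericity by exhibiting the polynomial $g$.
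The spanning theorem for $k_{\le d}$ becomes a consequence: it is the case
$\calS=\K^n$ of~\eqref{eq:ranks}.

\subsection{Related Work}
Three lines of work are closest to ours: cross-kernel matrices, ranks of bivariate
functions, and polynomials on samples from varieties.
{\bf Cross-kernel matrices} and their duality with ideals are due to Kir\'aly,
Kreuzer and Theran~\cite{KKT}, who also describe the interpolation space as a set
of representatives modulo the ideal, the reading we adopt in (ii). Their
sequel~\cite[Section~3]{KKT2} gives revised statements on rank, null space and
range, the last with a normalization by $k(Y,Y)^{-1/2}$. It assumes that the
feature span of $Y$ contains that of $X$. This excludes, for example, all cases with
$D<\min(\tau,N)$, and we do not need it.
{\bf Ranks of bivariate functions} are classical, and we claim no novelty for the
technique. Abernethy, Bach, Evgeniou and Vert~\cite[Appendix~A]{ABEV} show that
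the rank of such a function is the supremum of the ranks of its finite submatrices.
Balov~\cite[Section~2]{Balov} reads off the rank of an analytic kernel from its
Taylor coefficients, and uses a determinant to pass to random points. We apply the
same two ideas to $k(\calS,\K^n)$.
{\bf Polynomials on samples from varieties} are studied by Pauwels, Putinar and
Lasserre~\cite[Section~4.1]{PPL}. Also by way of a nonvanishing polynomial, they
show that $\tau$ random points on an irreducible real algebraic set almost surely
determine $I$. This is the analogue of (i) and (iii) for moment matrices.
Altschuler and Parrilo~\cite[Section~3]{AP} bound the rank of a polynomial kernel on
a variety in terms of the Hilbert function. None of these results is used in our
proofs.

\subsection{Conclusion and Outlook}
We have obtained the ideal-kernel-duality from the ranks of the three matrices
$k(X,Y)$, $k(\calS,Y)$ and $k(\calS,\K^n)$. The proof of Theorem~\ref{thm:main}
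uses only that the coefficients in~\eqref{eq:exp} are nonzero. It therefore applies
to any finite sum $\sum_ac_ax^ay^a$ with nonzero coefficients, such as the
homogeneous polynomial kernel, with $P$ replaced by the span of the monomials that
occur. It gives no lower bound on the nonzero singular values of $K$, which is what
a quantitative choice of the threshold $\epsilon$ would require.

\end{document}
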